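# How Many Newton Systems Does Linear Optimization Need? A Tight Bound for Deterministic Black-Box Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky improved the complexity of large-update interior point methods by changing the right-hand side of the Newton system. We determine how much any such change can achieve. We consider deterministic methods for linear optimization that see the $m\times n$ constraint matrix only through matrix-vector products and solutions of Newton-type systems. Scalings and right-hand sides are arbitrary, all other computation is free, and no neighborhood or step size rule is imposed. Starting from a central point with duality gap $n$, the optimal worst-case number of such operations for reaching accuracy $\varepsilon\le n/2$, over problems with real data, is of order
$$\min\Big\{m,\ n-m,\ \sqrt n\,\log\frac n\varepsilon\Big\}.$$
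In this model, therefore, no kernel function, higher-order corrector or line search improves on the small-update bound by more than a constant factor, until the number of operations is of the order that suffices for an exact solution. The lower bound extends to semidefinite optimization with $m<n$ constraints on matrices of order $n$, whatever symmetrization is used.

**Keywords:** Linear Optimization, Semidefinite Optimization, Interior Point Method, Search Direction, Oracle Complexity, Lower Bound.

**AMS Subject Classification:** 90C05, 90C51, 90C60

## 1 Introduction

The cost of an interior point method (IPM) is usually measured by the number of linear systems that it solves. We ask how small this number can be made. Consider the linear optimization (LO) problem
$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$
with $A\in\mathbb R^{m\times n}$ of rank $m$, together with
$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$
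At a strictly feasible triple $(x,y,s)$, a primal-dual IPM obtains its search direction from
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r, \tag{1}$$
where products of vectors are componentwise. The classical choice is $r=\mu e-xs$, where $e$ is the all-one vector and $\mu>0$ is the barrier parameter. From a central point with gap $n$, small updates of $\mu$ reach gap $\varepsilon$ in $O(\sqrt n\log\frac n\varepsilon)$ iterations. For large updates the classical bound is $O(n\log\frac n\varepsilon)$ [13].

Peng, Roos and Terlaky [12] treated $r$ as something to be designed. They took $r=-\mu v\,\psi'(v)$, where $v=\sqrt{xs/\mu}$ and $\psi$ is a self-regular kernel function. With one system per iteration, this brought the large-update bound down to $O(\sqrt n\log n\log\frac n\varepsilon)$. They also asked what the idea would yield in predictor-corrector methods, and with other symmetrization schemes for semidefinite optimization (SDO). Many further kernels have been studied since (see [4]), and Ai and Zhang [1] reached the small-update bound in a wide neighborhood by splitting the right-hand side. None of these bounds is below $\sqrt n\log\frac n\varepsilon$. This raises the question whether some other right-hand side, scaling or step rule could do better.

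The lower bounds known to us do not answer this question, because they restrict the directions or the trajectory. The closest is that of Todd and Ye [15]. They showed that certain long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [6] obtained $\sqrt n$, up to logarithmic factors, for methods that follow the central path closely. The results in [2, 3] rule out strong polynomiality for methods that stay in a neighborhood of a central path. Lower bounds without such restrictions are known for methods limited to matrix-vector products [5, 7, 10], but a product is a much weaker operation than the solution of (1).

Bounds below $\sqrt n$ have been obtained with additional resources. Lee and Sidford [8] replace $\sqrt n$ by the square root of the rank, up to logarithmic factors, using randomized estimates of leverage scores. Vladu [16] exploits M-matrix structure. The method of [17] recenters by solving a nonlinear equation.

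Our aim is to settle the question for deterministic methods that learn about $A$ only from Newton-type systems and from products with $A$ and $A^T$. We allow the last block of (1) to be replaced by *any* $n$ linear equations in $\Delta x$ and $\Delta s$, chosen in the light of all earlier results. Theorem 3.7 shows that the optimal worst-case number of these operations, for accuracy $\varepsilon\le n/2$, is of order
$$\rho(m,n,\varepsilon):=\min\Big\{m,\ n-m,\ \sqrt n\,\log\frac n\varepsilon\Big\}. \tag{2}$$
When the third term is the smallest, the small-update method is optimal in this model, and the large-update bound of [12] is within a factor $\log n$ of optimal. The lower bound holds even if $AA^T=I$ and only an estimate of the optimal value is required. It is an asymptotic statement: the hard problems depend on the method, their data are real numbers, and our constants are large.

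The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [11]. Fixing an orthogonal map only as far as the queries require goes back to Nemirovsky [10]. Passing from a partly revealed problem to a smaller unrevealed one is reminiscent of [5]. Those arguments rely on rotational invariance, which the nonnegative orthant lacks. The new step is to show that an arbitrary Newton system can be answered by giving up eight variables and a fraction $O(1/\sqrt n)$ of the gap, while leaving the problem in the other variables completely undetermined.

Section 2 defines the model and translates it into the language of subspaces. Section 3 constructs the resisting oracle and proves the bounds for LO. Section 4 treats SDO, and Section 5 lists open questions. One probabilistic estimate is deferred to the appendix.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $e$ has whatever length the context requires. For a finite index set $R$ and $C\subseteq R$, the restriction of $z\in\mathbb R^R$ to $C$ is $z_C$.

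## 2 Newton Systems as Queries to a Subspace

This section has two parts. The first describes the methods under consideration. The second shows how a question about a subspace can be passed down to a space of lower dimension.

### 2.1 Definitions and Examples

For $1\le m<n$, let $\mathcal P(m,n)$ be the class of problems $(P)$ with $b=Ae$ and $c=e$. The triple $(x,y,s)=(e,0,e)$ is then central and has gap $n$. Any problem with a known central point takes this form after rescaling and a shift of $y$. We write $\operatorname{opt}(A)$ for the optimal value.

**Definition 2.1** *A Newton oracle for $A$ accepts three kinds of calls.*

1. *Given $x$, it returns $Ax$.*
2. *Given $y$, it returns $A^Ty$.*
3. *Given $M_1,M_2\in\mathbb R^{n\times n}$ and vectors $r_p,r_d,r_c$, it returns the solution of*
$$A\Delta x=r_p,\qquad A^T\Delta y+\Delta s=r_d,\qquad M_1\Delta x+M_2\Delta s=r_c. \tag{3}$$

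*If the coefficient matrix of (3) is singular, the oracle returns either a solution or a nonzero solution of the homogeneous system, and says which.*

The singular case never occurs when $M_1$ and $M_2$ are positive diagonal matrices.

**Definition 2.2** *A deterministic black-box method receives $m,n,b,c$ and $\varepsilon$. Each of its calls, its decision to stop and its output are arbitrary functions of these data and the earlier replies. We denote by $\mathcal C(m,n,\varepsilon)$ the least number of calls with which such a method finds a feasible $x$ satisfying $c^Tx\le\operatorname{opt}(A)+\varepsilon$, for every problem in $\mathcal P(m,n)$ and every permitted behavior of the oracle.*

A feasible triple with gap at most $\varepsilon$ supplies such an $x$.

**Example 2.3** An inner iteration of the LO algorithm of [12] is one call. This remains true if the kernel depends on $n$ or changes during the run. Updates of $\mu$, exact line searches, separate primal and dual step sizes, and optimization over the span of all earlier directions require no calls. An iteration of Mehrotra's method [9] takes a bounded number of calls. A system $ADA^T\Delta y=r_p$ with $D$ positive definite is one call: take $M_1=I$, $M_2=D$ and $r_d=r_c=0$. Thus primal and dual barrier and affine scaling methods are covered as well. On the other hand, a method is not given the entries of $A$ or of a matrix factorization for free.

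Put $L=\ker A$. The feasible vectors $x$ and $s$ are the nonnegative points of $e+L$ and $e+L^\perp$, respectively. For such points $(x-e)^T(s-e)=0$, that is, $e^Tx=n-e^Ts+x^Ts$. Hence
$$n-e^Ts\ \le\ \operatorname{opt}(A)\ \le\ e^Tx. \tag{4}$$

### 2.2 Queries and Links

**Definition 2.4** *A query on an index set $R$ is a linear map $T=(T_1,T_2):Z\to\mathbb R^R\times\mathbb R^R$, where $Z$ is a real vector space of finite dimension greater than $|R|$. A vector $\zeta\in Z$ answers $T$ for a subspace $L\subseteq\mathbb R^R$ if*
$$\zeta\ne0,\qquad T_1\zeta\in L,\qquad T_2\zeta\in L^\perp.$$

An answer always exists, since $L\times L^\perp$ has codimension $|R|$. For example, (1) corresponds to the space $Z$ of triples $(\Delta x,\Delta s,\gamma)$ with $s\Delta x+x\Delta s=\gamma r$.

**Definition 2.5** *Let $R'\subset R$. A link from $R$ to $R'$ consists of a subspace $U\subseteq\mathbb R^R$ and linear maps $E,F:\mathbb R^{R'}\to\mathbb R^R$ with*
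$$F^TE=I,\qquad F^TU=\{0\}.$$
*We put $W=(U+\operatorname{range}E)^\perp$. The lift of a subspace $L'\subseteq\mathbb R^{R'}$ is $U+EL'$.*

**Lemma 2.6** *Let a link from $R$ to $R'$ be given.*

*(i) The lift $L$ of $L'$ satisfies $\dim L=\dim U+\dim L'$ and $L^\perp=W+F(L'^\perp)$.*

*(ii) For every query $T$ on $R$ there is a query $T'$ on $R'$, defined on a subspace of the domain of $T$, with the following property. For every $L'$, an answer to $T'$ for $L'$ is an answer to $T$ for the lift of $L'$.*

**Proof:** Since $F^TE=I$, both $E$ and $F$ are injective. Since $F^T$ vanishes on $U$ and $E^T$ vanishes on $W$, the sums $U+\operatorname{range}E$ and $W+\operatorname{range}F$ are direct. This gives the formula for $\dim L$, and also
$$\dim U+\dim W=|R|-|R'|.$$
The space $W+F(L'^\perp)$ is orthogonal to $L$ and has dimension $|R|-\dim L$. This proves (i).

For (ii), let $Z'$ consist of those $\zeta$ for which $T_1\zeta\in U+\operatorname{range}E$ and $T_2\zeta\in W+\operatorname{range}F$. These two spaces have codimensions $\dim W$ and $\dim U$, so $\dim Z'>|R'|$. On $Z'$ define $T'=(F^TT_1,E^TT_2)$. Then
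$$T_1\zeta\in U+ET_1'\zeta,\qquad T_2\zeta\in W+FT_2'\zeta,$$
and the claim follows from (i). □

## 3 The Black-Box Complexity of LO

We proceed in four steps. We first answer a single query by means of a link that removes eight indices. We then repeat this construction. Next we show that the result can be completed to two problems whose optimal values differ. The complexity bounds follow in the last subsection.

Until Theorem 3.7 we assume $n\ge n_0:=10^{15}$ and put
$$\Gamma=30000,\qquad \eta=\frac{\Gamma}{\sqrt n}\le\frac12 .$$
We divide $\{1,\dots,n\}$ once and for all into *blocks* of four indices and a *remainder* of at most three indices.

### 3.1 Answering One Query

Let $R$ be the union of the remainder and $g\ge2$ blocks. For distinct blocks $B,N\subset R$, put $R'=R\setminus(B\cup N)$ and write vectors of $\mathbb R^R$ in the order $(B,N,R')$. Define
$$u=(-\kappa e,\ e,\ \eta e),\qquad w=(e,\ -\kappa e,\ \eta e),\qquad \kappa=\frac{\eta^2|R'|}{8}. \tag{5}$$
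Then $u^Tw=0$. We shall place $u$ in $L$ and $w$ in $L^\perp$. The feasible points $e-u$ and $e-w$ are complementary on $B\cup N$, and both equal $(1-\eta)e$ on $R'$. In effect, we concede one short step to the method.

**Definition 3.1** *A pair $a,d\in\mathbb R^R$ is admissible for $(B,N)$ if*
$$a^Tw=d^Tu=0,\qquad e^Ta_N=e^Td_B=0, \tag{6}$$
$$a^Td=0, \tag{7}$$
$$\|a_{R'}\|\le18\,\|a_N\|,\qquad \|d_{R'}\|\le18\,\|d_B\|. \tag{8}$$

The next lemma is the core of the argument.

**Lemma 3.2** *For every query $T$ on $R$ there are families $\mathcal B$ and $\mathcal N$, each of at least $g/4-1$ blocks of $R$, with the following property. For all distinct $B\in\mathcal B$ and $N\in\mathcal N$ there exist $\zeta\ne0$, scalars $\alpha,\beta$ and an admissible pair $(a,d)$ such that*
$$T\zeta=(a+\alpha u,\ d+\beta w).$$

**Proof:** If $T$ has a nonzero kernel vector, we take it as $\zeta$, put $a=d=0$, and let both families contain all blocks. So assume that $T$ is injective. Call a vector *balanced* if its entries sum to zero on every block and on the remainder. A pair of balanced vectors satisfies (6) for every choice of $B$ and $N$.

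*Step 1.* Let $V$ be a $g$-dimensional space of balanced vectors. Say that a block $C$ is *good for $V$* if some unit vector $z\in V$ has $\|z_C\|\ge1/3$. We claim that at least $g/4-1$ blocks are good.

Let $\Pi$ be the orthogonal projector onto $V$. Its principal submatrix on a block $C$ has largest eigenvalue
$$\pi_C=\max\{\|z_C\|^2:\ z\in V,\ \|z\|=1\}\le1.$$
This submatrix annihilates $e$, so its trace is at most $3\pi_C$. For the same reason the remainder contributes at most $2$ to $\operatorname{Tr}\Pi=g$. If $j$ blocks are good, then
$$j+\frac{g-j}{9}\ \ge\ \sum_C\pi_C\ \ge\ \frac{g-2}{3}.$$
Hence $j\ge(g-3)/4$, which proves the claim.

*Step 2.* Let $Z^\circ$ be the space of all $\zeta$ for which $T_1\zeta$ and $T_2\zeta$ are balanced. If the remainder is empty, we have imposed $2g$ equations in dimension at least $4g+1$. Otherwise we have imposed $2g+2$ equations in dimension at least $4g+2$. In both cases $\dim Z^\circ\ge2g$.

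Diagonalize the form $\|T_1\zeta\|^2$ on $Z^\circ$ with respect to the positive definite form $\|T_1\zeta\|^2+\|T_2\zeta\|^2$, and order the eigenvalues decreasingly. Let $\lambda\in[0,1]$ be the $g$-th eigenvalue. Let $Z_1$ be spanned by the first $g$ eigenvectors and $Z_2$ by the next $g$. Then
$$(1-\lambda)\|T_1\zeta\|^2\ge\lambda\|T_2\zeta\|^2\quad\text{on }Z_1,$$
and the reverse inequality holds on $Z_2$.

If $\lambda=1$, then $T_2$ vanishes on $Z_1$ and $T_1$ is injective there. Let $\mathcal N$ consist of the blocks that are good for $T_1Z_1$, and let $\mathcal B$ contain all blocks. For $N\in\mathcal N$, a unit vector $a\in T_1Z_1$ with $\|a_N\|\ge1/3$ forms an admissible pair with $d=0$, and we are done. The case $\lambda=0$ is symmetric.

Now let $0<\lambda<1$. Admissibility is preserved when $a$ and $d$ are scaled separately, so we may replace $T_1$ by $\sqrt{1-\lambda}\,T_1$ and $T_2$ by $\sqrt\lambda\,T_2$. Then $\|T_2\zeta\|\le\|T_1\zeta\|$ on $Z_1$, and $\|T_1\zeta\|\le\|T_2\zeta\|$ on $Z_2$. In particular, $T_1Z_1$ and $T_2Z_2$ have dimension $g$. Let $\mathcal N$ and $\mathcal B$, respectively, be their families of good blocks. Fix distinct $B\in\mathcal B$ and $N\in\mathcal N$.

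*Step 3.* Choose $\zeta_1\in Z_1$ and $\zeta_2\in Z_2$ with
$$\|T_1\zeta_1\|=\|T_2\zeta_2\|=1,\qquad \|(T_1\zeta_1)_N\|\ge\tfrac13,\qquad \|(T_2\zeta_2)_B\|\ge\tfrac13.$$
If $\|(T_2\zeta_1)_B\|\ge1/9$, put $\zeta'=\zeta_1$. Otherwise, if $\|(T_1\zeta_2)_N\|\ge1/9$, put $\zeta'=\zeta_2$. If neither holds, put $\zeta'=(\zeta_1+\zeta_2)/2$. In each case the balanced pair $(a',d')=T\zeta'$ satisfies
$$\|a'\|\le1,\qquad\|d'\|\le1,\qquad\|a'_N\|\ge\tfrac19,\qquad\|d'_B\|\ge\tfrac19. \tag{9}$$

*Step 4.* It remains to achieve (7). Choose $\sigma\in\{-1,1\}$ with $\sigma\,a'^Td'\le0$. For unknowns $(\zeta'',\alpha,\beta)\in Z\times\mathbb R^2$, put $a''=T_1\zeta''-\alpha u$ and $d''=T_2\zeta''-\beta w$, and impose
$$a''_N=0,\qquad d''_B=0,\qquad a''_{R'}=\sigma d''_{R'},\qquad w^Ta''=u^Td''=0.$$
These are $|R|+2$ homogeneous equations in at least $|R|+3$ unknowns, so they have a nonzero solution. It has $\zeta''\ne0$, since otherwise the first two conditions would give $\alpha=\beta=0$. The pair $(a'',d'')$ satisfies (6), and
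$$a''^Td''=\sigma\|d''_{R'}\|^2.$$

If $d''_{R'}=0$, this pair is admissible and we take $\zeta=\zeta''$. Otherwise, scale the solution so that $\|a''_{R'}\|=\|d''_{R'}\|=1$. The quadratic polynomial
$$t\mapsto(a'+ta'')^T(d'+td'')$$
has leading coefficient $\sigma$, and the product of its roots is $\sigma\,a'^Td'\in[-1,0]$. It therefore has a real root $t$ with $|t|\le1$. Put
$$a=a'+ta'',\qquad d=d'+td'',\qquad \zeta=\zeta'+t\zeta''.$$
Then (6) and (7) hold, and $T\zeta=(a+t\alpha u,\ d+t\beta w)$. We have $a_N=a'_N$ and $d_B=d'_B$, while $\|a_{R'}\|\le2$ and $\|d_{R'}\|\le2$. Thus (9) gives (8). Finally, $a_N$ is nonzero and sums to zero, whereas $u_N=e$. Hence $T_1\zeta\ne0$, and so $\zeta\ne0$. □

An admissible pair determines a link. Define
$$\hat d=\frac{d_B}{\|d_B\|},\qquad p=-\frac{d_{R'}}{\|d_B\|},\qquad \hat a=\frac{a_N}{\|a_N\|},\qquad \tilde p=-\frac{a_{R'}}{\|a_N\|}.$$
If a denominator vanishes, then by (8) so do both corresponding numerators, and we set those two vectors to zero. In all cases
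$$\|p\|\le18,\qquad\|\tilde p\|\le18,\qquad e^T\hat d=e^T\hat a=0. \tag{10}$$
For $z\in\mathbb R^{R'}$ let
$$Ez=\Big(-\frac\eta4(e^Tz)\,e+(p^Tz)\,\hat d,\ \ 0,\ \ z\Big),\qquad
Fz=\Big(0,\ \ -\frac\eta4(e^Tz)\,e+(\tilde p^Tz)\,\hat a,\ \ z\Big). \tag{11}$$

**Lemma 3.3** *The space $U=\operatorname{span}\{u,a\}$ and the maps (11) form a link from $R$ to $R'$, and $\dim U\in\{1,2\}$. The vector $\zeta$ of Lemma 3.2 answers $T$ for the lift of every subspace of $\mathbb R^{R'}$.*

**Proof:** The supports in (11) give $(Ez)^TFz'=z^Tz'$. By (5), (6) and (10),
$$u^TFz=-\eta\,e^Tz+\eta\,e^Tz=0,\qquad a^TFz=\|a_N\|\,\tilde p^Tz+a_{R'}^Tz=0.$$
So we have a link. In the same way, $w$ and $d$ are orthogonal to the range of $E$. They are also orthogonal to $u$ and $a$, and hence belong to $W$. Therefore $T\zeta\in U\times W$, and Lemma 2.6(i) completes the proof. □

### 3.2 The Adversary

The following procedure answers $K\le n/16$ successive queries on $\{1,\dots,n\}$.

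---

**Resisting Procedure for LO**

Put $R_0:=\{1,\dots,n\}$. For $k=0,\dots,K-1$, play round $k$:

1. Receive a query on $R_0$.
2. Reduce it to a query on $R_k$, by applying Lemma 2.6(ii) to the links of rounds $0,\dots,k-1$.
3. Choose distinct blocks $B_k$ and $N_k$ from the families of Lemma 3.2, and put $R_{k+1}:=R_k\setminus(B_k\cup N_k)$.
4. Form the link $(U_k,E_k,F_k)$ of Lemma 3.3, and reply with $\zeta$.

---

The objects built in round $k$ carry the subscript $k$. We write
$$n_k=|R_k|=n-8k\ge\frac n2,\qquad \xi_k=(1-\eta)^k.$$
A subspace of $\mathbb R^n$ is *consistent after $k$ rounds* if it arises from some subspace of $\mathbb R^{R_k}$ by lifting through the links $k-1,\dots,0$. By Lemmas 2.6 and 3.3, the first $k$ replies are correct for every such subspace.

The freedom in step 3 is used to keep the later blocks away from the large entries of the earlier vectors $p_k$ and $\tilde p_k$.

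**Lemma 3.4** *Suppose that each query is a deterministic function of the preceding rounds. Then the blocks can be chosen so that, for all $k<K$,*
$$\sum_{l=k+1}^{K-1}\xi_l\,\|(p_k)_{B_l}\|\le\frac{\xi_{k+1}}{48},\qquad
\sum_{l=k+1}^{K-1}\xi_l\,\|(\tilde p_k)_{N_l}\|\le\frac{\xi_{k+1}}{48}. \tag{12}$$

**Proof:** See the Appendix. □

### 3.3 Estimate of the Optimal Value

After $K$ rounds the subspace $L_K\subseteq\mathbb R^{R_K}$ is still ours to choose. Let $L_k=U_k+E_kL_{k+1}$ be its successive lifts.

**Lemma 3.5** *Assume (12). If $e\in L_K$, then $e+L_0$ contains a vector $x\ge0$ with*
$$e^Tx=\tfrac12\big(n-n_K\xi_K^2\big).$$
*If $e\in L_K^\perp$, then $e+L_0^\perp$ contains a vector $s\ge0$ with the same sum of entries.*

**Proof:** Let $e\in L_K$. Define $x^k\in\mathbb R^{R_k}$ by $x^K=0$ and
$$x^k=\xi_k(e-u_k)+E_k\big(x^{k+1}-\xi_{k+1}e\big).$$
Backward induction gives $x^k\in\xi_ke+L_k$. Put $x=x^0$ and $S_k=e^Tx^k$. By (5) and (11), the vector $x^k$ agrees with $x^{k+1}$ on $R_{k+1}$ and vanishes on $N_k$. Hence $x$ is supported on the blocks $B_k$, where
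$$x_{B_k}=\omega_ke+t_k\hat d_k$$
with
$$\omega_k=\xi_k(1+\kappa_k)+\frac\eta4\big(n_{k+1}\xi_{k+1}-S_{k+1}\big),\qquad t_k=p_k^T\big(x^{k+1}-\xi_{k+1}e\big).$$

Since $e^T\hat d_k=0$ and $\kappa_k=\eta^2n_{k+1}/8$, we have
$$S_k=S_{k+1}+4\omega_k=(1-\eta)S_{k+1}+\frac{\xi_k}2\big(n_k-(1-\eta)^2n_{k+1}\big).$$
After multiplication by $\xi_k$ this recursion telescopes to
$$\xi_kS_k=\tfrac12\big(n_k\xi_k^2-n_K\xi_K^2\big).$$
For $k=0$ this is the asserted sum. It also shows that $0\le S_k\le n_k\xi_k/2$ for all $k$, and consequently
$$\frac{\eta n}{16}\,\xi_{k+1}\ \le\ \omega_k\ \le\ \Big(1+\frac{\eta n}4\Big)\xi_k\ \le\ \frac{\eta n}2\,\xi_k. \tag{13}$$

As $\|\hat d_k\|\le1$, the vector $x$ is nonnegative provided that $|t_k|\le\omega_k$ for all $k$. We prove this by backward induction. If it holds for all $l>k$, then for these $l$
$$\|x_{B_l}\|\le3\omega_l\le\tfrac32\eta n\,\xi_l.$$
Using (10), (12) and (13), we obtain
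$$|t_k|\le18\sqrt n\,\xi_{k+1}+\frac32\eta n\sum_{l>k}\xi_l\|(p_k)_{B_l}\|
\le\Big(\frac{18}\Gamma+\frac1{32}\Big)\eta n\,\xi_{k+1}\le\omega_k .$$

For the second statement, put $s^K=0$ and
$$s^k=\xi_k(e-w_k)+F_k\big(s^{k+1}-\xi_{k+1}e\big).$$
By Lemma 2.6(i), $s^k\in\xi_ke+L_k^\perp$. The computation above applies with $B_k$ and $N_k$ interchanged, and with $\tilde p_k,\hat a_k$ in place of $p_k,\hat d_k$. □

The estimate of $t_k$ shows where the square root comes from. A query can disturb the entries on $B_k$ by an amount of order $\sqrt n\,\xi_k$. Conceding a step of length $\eta$ creates a margin of order $\eta n\,\xi_k$. A step of order $1/\sqrt n$ therefore pays for any query.

### 3.4 The Complexity Bounds

We now return from subspaces to matrices.

**Theorem 3.6** *Let $n\ge n_0$, and let $K$ be an integer with $1\le K\le\frac18\min\{m,n-m\}$. For every deterministic black-box method there are two problems in $\mathcal P(m,n)$, with matrices $A^-$ and $A^+$, such that:*

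*(i) both matrices have orthonormal rows, and $A^-e=A^+e$;*

*(ii) Newton oracles for the two matrices can give identical replies to the first $K-1$ calls of the method;*

*(iii) with $\delta=\frac n2\exp(-5\Gamma K/\sqrt n)$,*
$$\operatorname{opt}(A^-)\le\frac n2-\delta,\qquad \operatorname{opt}(A^+)\ge\frac n2+\delta .$$

**Proof:** Note that $K\le n/16$. We use round $0$ of the procedure to produce $b=Ae$, and one further round for each call. Whenever a round has no query, for instance because the method has stopped, we submit the zero map on $\mathbb R^{n+1}$.

*Fixing the matrix gradually.* Let $H_k$ be the orthogonal complement of the largest subspace that is consistent after $k$ rounds, namely the one obtained by lifting all of $\mathbb R^{R_k}$. Then $H_k$ consists exactly of the vectors orthogonal to every consistent subspace. The spaces $H_k$ increase with $k$, and
$$\dim H_k=\sum_{i<k}(8-\dim U_i)\ge6k.$$
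After $k$ rounds we hold a subspace $Y\subseteq\mathbb R^m$ with $\dim Y\le2k$ and a linear isometry $J:Y\to H_k$. All replies will be valid for every matrix $A$ that has orthonormal rows, has a consistent kernel, and satisfies $A^T|_Y=J$.

We use two ways of extending $J$, each of which raises $\dim Y$ by at most one.

- (a) If $\dim Y<\dim H_k$, a given vector of $\mathbb R^m$ can be brought into the domain of $J$.
- (b) If $\dim Y<m$, a given vector of $H_k$ can be brought into the range of $J$.

Each round uses (a) at most once, at its start, and (b) at most once, at its end. Round $0$ does not use (a). Since $2k<6k$ for $k\ge1$, and $2k+1<m$ for $k<K$, both operations are available when needed.

*Replies.* To return $A^Ty$, apply (a) and reply $Jy$.

To return $Ax$, submit the query $T(f,h,\gamma)=(f,h)$ on
$$Z=\{(f,h,\gamma)\in\mathbb R^{2n+1}:\ f+h=\gamma x\}.$$
The answer has $f\in L$ and $h\in L^\perp$ for every consistent $L$. It has $\gamma\ne0$, because $L\cap L^\perp=\{0\}$. Scale it to $\gamma=1$, apply (b) to $h$, and reply $J^{-1}h$.

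For the system (3), first apply (a) to $r_p$. Then submit $T(f,h,\gamma)=(f,h)$ on
$$Z=\{(f,h,\gamma):\ M_1(f+\gamma Jr_p)+M_2(\gamma r_d-h)=\gamma r_c\}, \tag{14}$$
a space of dimension at least $n+1$. Scale the answer so that $\gamma\in\{0,1\}$, apply (b) to $h$, and reply
$$\Delta x=f+\gamma Jr_p,\qquad\Delta y=J^{-1}h,\qquad\Delta s=\gamma r_d-h.$$
If $\gamma=1$, this solves (3). If $\gamma=0$, it is a nonzero solution of the homogeneous system, so that (3) is singular and the reply is permitted.

*The two problems.* Fix rules for the choices in (a) and (b). The queries are then deterministic functions of the preceding rounds, and by Lemma 3.4 we may assume (12). Put
$$j=n-m-\sum_{k<K}\dim U_k .$$
The bound on $K$ gives $1\le j\le n_K-1$. Choose $j$-dimensional subspaces $L_K^-$ and $L_K^+$ of $\mathbb R^{R_K}$, the first containing $e$ and the second orthogonal to $e$. Their lifts $L^\pm\subseteq\mathbb R^n$ have dimension $n-m$. Extend $J$ to an isometry of $\mathbb R^m$ onto $(L^\pm)^\perp$, and let $A^\pm$ be the transpose of that isometry. Then (i) and (ii) hold.

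By Lemma 3.5 and (4),
$$\operatorname{opt}(A^-)\le\frac{n-n_K\xi_K^2}2,\qquad\operatorname{opt}(A^+)\ge\frac{n+n_K\xi_K^2}2 .$$
Since $1-t\ge\exp(-2t)$ on $[0,\frac12]$,
$$n_K\xi_K^2=n\Big(1-\frac{8K}n\Big)(1-\eta)^{2K}\ge n\exp\Big(-\frac{16K}n-4\eta K\Big)\ge n\exp(-5\eta K)=2\delta.$$
This proves (iii). □

Thus, after $K-1$ calls, no deterministic black-box method can always locate the optimal value in an interval shorter than $2\delta$. We can now prove the main result, with $\rho$ as in (2).

**Theorem 3.7** *There are absolute constants $c_1,c_2>0$ such that, for all $1\le m<n$ and $0<\varepsilon\le n/2$,*
$$c_1\,\rho(m,n,\varepsilon)\ \le\ 1+\mathcal C(m,n,\varepsilon)\ \le\ c_2\,\rho(m,n,\varepsilon).$$
*The lower bound remains valid if only matrices with $AA^T=I$ are admitted.*

**Proof:** We begin with the lower bound. If $n<n_0$, then $\rho<n_0$, and it suffices to take $c_1\le1/n_0$. Let $n\ge n_0$, and suppose that a method always succeeds within $K-1$ calls. If $K>\frac18\min\{m,n-m\}$, we are done. Otherwise the method returns the same $x$ on the two problems of Theorem 3.6. Feasibility for $A^+$ and accuracy for $A^-$ give
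$$\frac n2+\delta\le e^Tx\le\frac n2-\delta+\varepsilon .$$
Hence $\varepsilon\ge2\delta$, that is,
$$K\ge\frac{\sqrt n}{5\Gamma}\log\frac n\varepsilon.$$

For the upper bound we give one method for each term of $\rho$. The small-update primal-dual method, started at $(e,0,e)$, reaches gap $\varepsilon$ after $O(\sqrt n\log\frac n\varepsilon)$ systems of the form (1) [13]. The $m$ products of $A^T$ with the unit vectors reveal $A$, after which the problem can be solved without further calls.

Finally, $n-m+1$ calls suffice. Maintain a known subspace $V\subseteq\ker A$, initially $\{0\}$. By LO duality there are nonnegative vectors $x\in e+V$ and $s\in e+V^\perp$ with $x^Ts=0$, and finding them takes no call. Solve
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad\Delta x+\Delta s=s-e.$$
If $\Delta x=0$, then $(x,\Delta y,s)$ is optimal. Otherwise $\Delta x$ is a nonzero vector of $\ker A$ orthogonal to $V$, and we add it to $V$. This can happen at most $n-m$ times. □

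**Corollary 3.8** *Let $m=\lfloor n/2\rfloor$ and $n\exp(-\sqrt n)\le\varepsilon\le n/2$. A deterministic black-box method that makes at most $\ell$ calls per iteration needs, in the worst case over $\mathcal P(m,n)$,*
$$\Omega\Big(\frac{\sqrt n}{\ell}\log\frac n\varepsilon\Big)$$
*iterations to reach a feasible triple with gap at most $\varepsilon$.*

With $\ell=1$, this applies to the LO algorithm of [12] for every kernel, threshold and update factor, and for every step size rule that is a function of the computed iterates and directions. It also shows that a bounded number of correctors per iteration can gain at most a constant factor over the small-update bound.

**Remark 3.9** Exact feasibility of the output is not essential. Let $AA^T=I$, $x\ge0$ and $\|Ax-b\|\le t$. Then $(x-A^T(Ax-b)+te)/(1+t)$ is feasible, so $\operatorname{opt}(A)\le e^Tx+2nt$. If residuals up to $\varepsilon/n$ are accepted, the proof of Theorem 3.7 gives $3\varepsilon\ge2\delta$. For $\varepsilon\le n/6$, the lower bound therefore covers infeasible methods too.

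**Remark 3.10** For $m=\lfloor\sqrt n\rfloor$, halving the gap already takes $\Omega(m)$ calls. A bound of the form $\sqrt m\,(\log n)^{O(1)}\log\frac n\varepsilon$, as in [8], is thus impossible for deterministic black-box methods. It requires either randomization or other access to $A$.

## 4 Extension to Semidefinite Optimization

In SDO, the linearized centrality condition has to be symmetrized, and there are many ways of doing so [14]. We show that the lower bound does not depend on this choice. Let $\mathcal S^n$ be the space of symmetric matrices of order $n$. For linearly independent $A_1,\dots,A_m\in\mathcal S^n$, put $\mathcal A(X)=(\operatorname{Tr}(A_iX))_{i=1}^m$, and consider
$$(SDO)\qquad\min\{\operatorname{Tr}X:\ \mathcal A(X)=\mathcal A(I),\ X\succeq0\}.$$
The triple $(X,y,S)=(I,0,I)$ is central and has gap $n$.

The oracle now applies $\mathcal A$ or its adjoint $\mathcal A^*$, or solves
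$$\mathcal A(\Delta X)=r_p,\qquad\mathcal A^*(\Delta y)+\Delta S=Q_d,\qquad\mathcal M_1(\Delta X)+\mathcal M_2(\Delta S)=Q_c. \tag{15}$$
Here $Q_d,Q_c\in\mathcal S^n$, and $\mathcal M_1,\mathcal M_2$ are arbitrary linear maps of $\mathcal S^n$ into itself. Singular systems are treated as in Definition 2.1. This covers the self-regular directions of [12] and every scheme of the Monteiro–Zhang family, with any right-hand side.

**Theorem 4.1** *Let $1\le m<n$ and $0<\varepsilon\le n/2$. A deterministic method that accesses $\mathcal A$ only through this oracle, and finds a feasible solution within $\varepsilon$ of the optimal value for every problem $(SDO)$, makes at least $c_1\rho(m,n,\varepsilon)-1$ calls in the worst case.*

**Proof:** Let $A_i$ be the diagonal matrix formed from row $i$ of a matrix $A$. Then
$$\mathcal A(X)=A\operatorname{diag}(X),\qquad\mathcal A^*(y)=\operatorname{Diag}(A^Ty),$$
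and the optimal value of $(SDO)$ is $\operatorname{opt}(A)$. Products are handled as in the proof of Theorem 3.6.

For a call (15), replace (14) by the space of all $(f,h,G,\gamma)$, with $G\in\mathcal S^n$ having zero diagonal, such that
$$\mathcal M_1\big(G+\operatorname{Diag}(f+\gamma Jr_p)\big)+\mathcal M_2\big(\gamma Q_d-\operatorname{Diag}(h)\big)=\gamma Q_c.$$
Its dimension is at least
$$2n+\frac{n(n-1)}2+1-\frac{n(n+1)}2=n+1.$$
Hence $T(f,h,G,\gamma)=(f,h)$ is a query. From its answer, scaled so that $\gamma\in\{0,1\}$, we form the reply
$$\Delta X=G+\operatorname{Diag}(f+\gamma Jr_p),\qquad\Delta y=J^{-1}h,\qquad\Delta S=\gamma Q_d-\operatorname{Diag}(h).$$
This solves (15) if $\gamma=1$, and is a nonzero solution of the homogeneous system if $\gamma=0$. The rest of the proof of Theorem 3.6, and the lower bound argument of Theorem 3.7, apply without change. □

For $m=\lfloor n/2\rfloor$ and $n\exp(-\sqrt n)\le\varepsilon\le n/2$, this matches the $O(\sqrt n\log\frac n\varepsilon)$ bound of the small-update method with Nesterov–Todd scaling [12, Section 4]. In that range, no other symmetrization gives a deterministic black-box method with a better worst-case order.

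## 5 Concluding Remarks

We have determined, up to absolute constants, how many Newton systems and matrix-vector products a deterministic black-box method needs for LO. A well-chosen search direction can close the gap between large-update and small-update bounds, almost or entirely [1, 12]. In the range of Corollary 3.8, it cannot take either of them below the order $\sqrt n\log\frac n\varepsilon$.

Several questions are not settled here. The first concerns randomization. Our adversary chooses the blocks after it has seen the query, so the proof gives no lower bound for methods that succeed with high probability on each fixed problem.

The second concerns the size of the data. We do not control the bit length of the hard problems, so our results say nothing about bounds expressed in the input length, or about running time when $A$ is given explicitly.

Finally, Theorem 4.1 uses only diagonal problems, which are exhausted after $O(n)$ calls. A general SDO problem can have of the order of $n^2$ constraints, and it would be interesting to know whether the rate $1-O(1/\sqrt n)$ per call can be enforced for that many calls.

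## 6 Appendix

**Proof of Lemma 3.4:** We choose the blocks at random and apply the standard exponential moment method. All other choices in the procedure are made by fixed rules, so there are finitely many possible runs. Put $\Lambda=100\log n$ and, for $k<l$,
$$\theta_{kl}=\frac{\xi_l}{\xi_{k+1}}=(1-\eta)^{l-k-1}.$$

Call a block $C\subset R_l$ *heavy* in round $l$ if, for some $k<l$,
$$\theta_{kl}\max\{\|(p_k)_C\|,\ \|(\tilde p_k)_C\|\}>\frac1\Lambda .$$
By (10), the number of heavy blocks is at most
$$\Lambda^2\sum_{k<l}\theta_{kl}^2\big(\|p_k\|^2+\|\tilde p_k\|^2\big)\le\frac{648\Lambda^2}\eta=216\sqrt n\,\log^2n\le\frac n{64}-3,$$
where the last inequality holds for $n\ge n_0$. The set $R_l$ contains at least $n/8-1$ blocks, so each family in Lemma 3.2 has at least $n/32-2$ members.

Choose $N_l$ uniformly among the members of $\mathcal N$ that are not heavy. Then choose $B_l$ uniformly among the members of $\mathcal B\setminus\{N_l\}$ that are not heavy. Given everything that precedes it, each choice is uniform on a set of at least $n/64$ blocks.

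Fix $k$, and for $l>k$ put $X_l=\theta_{kl}\|(p_k)_{B_l}\|$. Then $0\le\Lambda X_l\le1$. Since the blocks are disjoint, the Cauchy–Schwarz inequality gives
$$\mathbb E[X_l\mid\text{earlier choices}]\le\theta_{kl}\frac{18}{\sqrt{n/64}}=\frac{144\,\theta_{kl}}{\sqrt n}.$$
From $\exp(t)\le1+2t$ on $[0,1]$ we get
$$\mathbb E[\exp(\Lambda X_l)\mid\text{earlier choices}]\le\exp\Big(\frac{288\,\Lambda\,\theta_{kl}}{\sqrt n}\Big).$$
Successive conditioning, together with $\sum_{l>k}\theta_{kl}\le1/\eta$, yields
$$\mathbb E\exp\Big(\Lambda\sum_{l>k}X_l\Big)\le\exp\Big(\frac{288\Lambda}\Gamma\Big).$$
Since $\frac1{48}-\frac{288}\Gamma>\frac1{100}$, Markov's inequality shows that $\sum_{l>k}X_l>1/48$ with probability at most $\exp(-\Lambda/100)=1/n$.

The same estimate holds for $\tilde p_k$ and the blocks $N_l$. There are $2K\le n/8$ inequalities in (12), so all of them hold with probability at least $7/8$. In particular, they hold for some run of the procedure. □
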